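\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Sop}{\mathcal{S}_{\mathrm{op}}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fa}{\mathfrak{a}}

\title{Reachable sets of damped anharmonic quantum oscillators}
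\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Lindblad equations for bosonic modes with an elliptic polynomial Hamiltonian of degree at least four, controlled by linear forces of unrestricted amplitude. For one mode with thermal damping and one scalar control, the closure of the reachable set is computed for every initial state and every positive time. For several thermally damped modes, under a rank condition on the forces, every unitary channel can be approximated in arbitrarily small time if and only if the anharmonic part of the Hamiltonian does not split. When it splits, some pure states cannot be approached from the vacuum in any time, however weak the damping. An example with two-photon loss is approximately controllable between all density matrices in every positive time.
\end{abstract}

\section{INTRODUCTION}

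\subsection{Control of open quantum systems}

A system of $d$ bosonic modes in contact with an environment is described by a \emph{state}, that is, a positive operator $\rho$ of trace one on $H=L^2(\R^d,\C)$. Under external forces, and in the Markov approximation, the state solves the Lindblad equation
\begin{equation}\label{EQ_main}
\frac{d\rho}{dt}=\mathcal L_{u(t)}\rho:=-\ii\Big[\hat h+\sum_{k=1}^m u_k(t)\hat b_k,\rho\Big]+\cD\rho .
\end{equation}
The dissipator is a finite sum $\cD=\sum_l\cD[L_l]$, where
$$\cD[L]\rho=L\rho L^*-\tfrac12(L^*L\rho+\rho L^*L).$$
Here $\hat f$ is the Weyl quantization of a polynomial $f$ in $z=(x,p)\in E=\R^{2d}$. Such operators are called \emph{polynomial}. We write $X_f=(\partial_pf,-\partial_xf)$ for the Hamiltonian vector field of $f$. A nonconstant real polynomial is \emph{elliptic} if its homogeneous part of top degree is positive on $E\setminus\{0\}$.

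\begin{assumption}\label{ASS_1}
The jump operators $L_l$ are polynomial, and
\begin{enumerate}
\item $h$ is elliptic of degree $n\geq4$, with top part $h_n$ (so $n$ is even);
\item the $b_k$ are real linear forms, and $E$ is the only linear subspace that contains the vectors $X_{b_k}$ and is mapped into itself by $X_{h_n}$;
\item for every $u\in\R^m$ there are an operator $\Lambda\geq1$ with elliptic polynomial symbol and constants $c_k$ such that $\tr(\Lambda^k\mathcal L_u\rho)\leq c_k\tr(\Lambda^k\rho)$ for every integer $k\ge1$ and every state $\rho$ with Schwartz kernel.
\end{enumerate}
\end{assumption}

Item 2 is the rank condition of Jurdjevic and Kupka \cite{JK}. It always holds with one force $b_j=x_j$ per mode (Remark \ref{REM_rank}). Item 3 only serves for well-posedness, and it is automatic when the $L_l$ have degree at most one (Remark \ref{REM_lyap}).

Controls are piecewise constant, with no bound on their amplitude. The propagator $\Upsilon^u_t$ of (\ref{EQ_main}) is a \emph{channel}, that is, a completely positive trace preserving map. The reachable sets from $\rho$ are $\cR_T(\rho)=\{\Upsilon^u_T\rho : u\}$ and $\cR_{<T}(\rho)=\bigcup_{t<T}\cR_t(\rho)$, where $T=\infty$ is allowed in the latter. The \emph{small time reachable set} is
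$$\cR_{0^+}(\rho)=\bigcap_{T>0}\overline{\cR_{<T}(\rho)},$$
closures being taken in trace norm.

Let $r_1(\rho)\geq r_2(\rho)\geq\cdots$ be the eigenvalues of $\rho$ and $F_k(\rho)=r_1(\rho)+\dots+r_k(\rho)$. A state $\sigma$ is \emph{majorized} by $\rho$, written $\sigma\prec\rho$, if $F_k(\sigma)\leq F_k(\rho)$ for every $k$.

In finite dimension, a Lindblad equation with Hamiltonian controls is never controllable in small time \cite{Alt}. Its reachable sets are hard to describe even if all unitaries are assumed to be available instantly, see \cite{MEDS} and references therein. In infinite dimension, it is proved in \cite{EDKS} that the states that can be approached in unlimited time are those majorized by the initial one. That result assumes that the closed system is controllable and that the noise has one compact normal jump operator which can be switched off.

\subsection{Temporal diameter and decoherence}

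Boussa\"{\i}d, Caponigro and Chambrion \cite{BCC} exhibited a closed bilinear system with zero \emph{temporal diameter}: it is approximately controllable in every positive time. Several Schr\"odinger equations are now known to have this property \cite{BP1,BP2,BDP}. The motivation given in \cite{BCC} is that a fast control leaves the environment no time to act.

This argument is valid when $\cD$ is bounded. By Duhamel's formula, $\Upsilon^u_t$ is then within $t\|\cD\|$ of the closed propagator, whatever the control. But the damping of an oscillator is unbounded, and fast controls visit high energies, where it is strong. We therefore ask: ``Which states can be approached in a given time when the dissipation is unbounded and always on?''

We answer first for the standard model of damping. Let $a_j=(\hat x_j+\ii\hat p_j)/\sqrt2$. A dissipator is \emph{thermal} if
\begin{equation}\label{EQ_thermal}
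\cD=\sum_{j=1}^d\gamma_j^-\cD[a_j]+\gamma_j^+\cD[a_j^*],\qquad \gamma_j^->\gamma_j^+\geq0 .
\end{equation}
Under Assumption \ref{ASS_1}, we prove the following.
\begin{itemize}
\item For one mode with thermal noise and every $T>0$,
$$\overline{\cR_T(\rho)}=\{\sigma:\sigma\prec e^{T\cD}\rho^\downarrow\},$$
where $\rho^\downarrow$ is the decreasing rearrangement of $\rho$ in the Hermite basis (Theorem \ref{TH_one}). This covers the driven damped Kerr oscillator with one scalar control.
\item For $d$ modes with thermal noise there is a dichotomy, decided by an algebraic condition on the terms of $h$ of degree at least three (Theorem \ref{TH_criterion}). In the first case every unitary channel is approximately reachable in time zero and $\cR_{0^+}(\rho)=\{\sigma:\sigma\prec\rho\}$. In the second, some pure states cannot be approached from the vacuum even in unlimited time. The second case occurs for Bose--Hubbard networks whose closed version has zero temporal diameter.
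\item With two-photon loss and a drift of degree six, the noise becomes a resource: any state can be steered close to any other in any positive time (Theorem \ref{TH_zero}). This is impossible when $\cD$ is bounded.
\end{itemize}

The closest earlier works are the following. Large displacements were shown to make a weak Kerr nonlinearity dominate photon loss in \cite{LRC}. Yuan \emph{et al.} \cite{Yuan} used this to design fast gates on any finite number of levels of one Kerr mode, so for that model the unitary part of Theorem \ref{TH_criterion} is essentially theirs. De Palma, Trevisan and Giovannetti \cite{DTG} proved that $e^{T\cD}\rho\prec e^{T\cD}\rho^\downarrow$ for one mode. The inclusion $\subset$ in Theorem \ref{TH_one} follows their argument; the new point is that one linear force attains everything this bound allows. Gonz\'alez-Garc\'{\i}a \emph{et al.} \cite{GGCT} proved that modes with quadratic couplings stay separable when both loss and gain are large compared with the coupling. Our obstruction concerns pure targets only, but it holds for arbitrarily weak loss and needs no gain.

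\subsection{Content of the paper}

Section \ref{SEC_finite} contains a result on Lie algebras of quadratic forms. Section \ref{SEC_tools} presents the infinite dimensional material. Section \ref{SEC_main} states and proves the two theorems on thermal noise. Section \ref{SEC_examples} gives three examples.

\section{FINITE DIMENSIONAL TOOLS}\label{SEC_finite}

\subsection{Symplectic splittings}

The symplectic form $\omega$ of $E$ satisfies $\omega(X_f,\cdot)=df$, and $\{\cdot,\cdot\}$ is the Poisson bracket. A \emph{splitting} is a decomposition $E=E_1\oplus\dots\oplus E_r$ into nonzero, pairwise $\omega$-orthogonal subspaces. Functions on $E_i$ are then seen as functions on $E$. We write $\cQ(E_i)$ for the space of real quadratic forms on $E_i$, and call the elements of $\bigoplus_i\cQ(E_i)$ \emph{block diagonal}.

\begin{definition}
The polynomial $h$ \emph{splits modulo degree $k$} if there are a splitting $E=E'\oplus E''$ and polynomials $h'$ on $E'$ and $h''$ on $E''$ such that $\deg(h-h'-h'')\leq k$.
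\end{definition}

When $d=1$, no polynomial splits.

\begin{remark}\label{REM_rank}
Euler's identity reads $\omega(X_{h_n}(v),v)=nh_n(v)>0$ for $v\neq0$. Hence item 2 of Assumption \ref{ASS_1} holds if $d=1$ and $b_1\neq0$. It also holds if $b_j=x_j$ for $1\le j\leq d$. Indeed, the $X_{b_j}$ span $\{x=0\}$, and the vectors $\partial_ph_n(0,p)$ span $\R^d$ because $p\cdot\partial_ph_n(0,p)>0$ for $p\ne0$.
\end{remark}

\subsection{Lie algebras of quadratic forms}

The \emph{Hessians} of a polynomial $g$ are the quadratic forms $z\mapsto\frac12g''(\zeta)(z,z)$, $\zeta\in E$. A homogeneous elliptic $g$ of degree $n$ has a positive definite Hessian. To see this, let $c=g(\zeta)$ be its minimum on the unit sphere. Then $g-c|z|^n$ is minimal at $\zeta$, and the Hessian of $|z|^n$ at $\zeta$ is positive definite.

The next proof uses Cartan's prolongations and the rank one criterion for algebras of infinite type, see \cite{GQS}.

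\begin{proposition}\label{PRO_lie}
Let $g$ be homogeneous and elliptic of degree $n\geq4$. Let $\fq\subset\cQ(E)$ be a Lie algebra for the Poisson bracket that contains all Hessians of $g$. Then $\fq=\bigoplus_i\cQ(E_i)$ for some splitting of $E$.
\end{proposition}

\begin{proof}
The algebra $\fq$ acts on $E$ by the linear maps $X_q$. It contains a positive definite form $q_0$, and $\omega(X_{q_0}v,v)=2q_0(v)$. So every invariant subspace is symplectic, and its $\omega$-orthogonal is an invariant complement. Hence $E$ has a splitting into irreducible subspaces $E_i$, and all elements of $\fq$ are block diagonal.

In particular the mixed second derivatives of $g$ vanish, so $g=\sum_ig_i$ with $g_i$ homogeneous and elliptic on $E_i$. Fix $i$. The space $\fa=\fq\cap\cQ(E_i)$ is an ideal of $\fq$. It contains the Hessians of $g_i$, which are those of $g$ at points of $E_i$. We have to show that $\fa=\cQ(E_i)$.

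\emph{Prolongations.} For $k\geq2$, let $\fa_k$ be the space of homogeneous polynomials of degree $k$ on $E_i$ whose derivatives of order $k-2$ all lie in $\fa$. By polarization, $g_i\in\fa_n$. Derivatives map $\fa_{k+1}$ into $\fa_k$. Moreover
$$\{\fa_k,\fa_l\}\subset\fa_{k+l-2}.$$
Indeed, by Leibniz's rule, a derivative of order $k+l-4$ of such a bracket is a sum of brackets of two elements of $\fa$ and of brackets of a linear form with an element of $\fa_3$.

We claim that no $\fa_k$ vanishes. Otherwise there is a largest $k$ with $\fa_k\ne0$. Take $f\in\fa_k\setminus\{0\}$. For every $v\in E_i$ we have $\{f,\partial_vg_i\}\in\fa_{k+n-3}=0$, that is, $g_i''(z)(X_f(z),v)=0$. So $X_f$ vanishes on the nonempty open set where $g_i''$ is positive definite, a contradiction.

\emph{A form of rank one.} There is a space $I$ of real quadratic forms on $E_i^*$ such that $\fa=\{q\in\cQ(E_i): P(\partial)q=0\text{ for all }P\in I\}$. These operators $P(\partial)$ annihilate every $\fa_k$. If the elements of $I$ had no common complex zero except $0$, then by the Nullstellensatz they would generate all monomials of some degree $k\ge2$, and $\fa_k$ would vanish. So they vanish at some complex linear form $\ell\neq0$ on $E_i$. Since $P(\partial)\ell^2=2P(\ell)$, we get $\ell^2\in\fa\otimes\C$.

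\emph{Conclusion.} Let $G$ be the connected linear Lie group generated by the $X_q$, $q\in\fq$. For $S\in G$ put $\ell_S=\ell\circ S$. As $\fa$ is an ideal, $\ell_S^2\in\fa\otimes\C$. Let $U$ be the complex span of the $\ell_S$. Irreducibility, applied to $U+\bar U$ and $U\cap\bar U$, shows that $E_i^*\otimes\C$ equals $U$ or $U\oplus\bar U$.

In the second case, a basis of $U$ gives complex coordinates on $E_i$ in which every $X_q$ is $\C$-linear. Then $X_{g_i}$ has a $\C$-linear differential everywhere, so it is holomorphic, and it is homogeneous of degree $n-1$. Therefore
$$n\,g_i(e^{\ii\theta}z)=\omega\big(e^{\ii(n-1)\theta}X_{g_i}(z),e^{\ii\theta}z\big)$$
has mean zero in $\theta$. This contradicts ellipticity.

So $U=E_i^*\otimes\C$. The analytic function $(S,S')\mapsto\{\ell_S,\ell_{S'}\}$ is then not identically zero, hence nonzero on a dense subset of $G\times G$. From $\{\ell_S^2,\ell_{S'}^2\}=4\{\ell_S,\ell_{S'}\}\ell_S\ell_{S'}$ and continuity, $\fa\otimes\C$ contains all products $\ell_S\ell_{S'}$. These span $\cQ(E_i)\otimes\C$.
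\end{proof}

\section{INFINITE DIMENSIONAL TOOLS}\label{SEC_tools}

\subsection{Notations}

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms, and $\Pi_\psi$ for the pure state defined by a unit vector $\psi$. We set $N_j=a_j^*a_j$ and $N=\sum_jN_j$. The \emph{vacuum} $\phi_0$ is the normalized Gaussian annihilated by all the $a_j$.

Let $\mathcal S$ be the Schwartz space of $\R^d$, and $\Sop$ the Fr\'echet space of operators with Schwartz kernel \cite{KKW}. It is dense in the trace class, its bounded sets are relatively compact, and its elements map $H$ into $\mathcal S$.

We use the following facts on an operator $\Lambda$ with elliptic polynomial symbol of degree $s$ \cite[Chapter IV]{Shu}. It is essentially self-adjoint on $\mathcal S$ and bounded below, with compact resolvent, and its eigenvalues grow like a power of their index. If $\Lambda\geq1$, then $\mathcal S=\bigcap_kD(\Lambda^k)$ as Fr\'echet spaces, and every symmetric polynomial operator of degree at most $sk$ is bounded, as a form, by a multiple of $\Lambda^k$. In particular $\Sop$ consists of the rapidly decreasing matrices in an eigenbasis of $\Lambda$.

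A \emph{generator} is a map of $\Sop$ given by a finite sum $\cK\rho=\sum c_{\alpha\beta}\,\widehat{z^\alpha}\rho\,\widehat{z^\beta}$. Limits and $O(\cdot)$ estimates of generators refer to the coefficients $c_{\alpha\beta}$, the degrees being bounded. For a real polynomial $f$ we put $\cK_f=-\ii[\hat f,\cdot\,]$.

\subsection{Basic facts}

\begin{definition}
A generator $\cK$ is \emph{regular} if there is a semigroup of channels $(e^{t\cK})_{t\ge0}$ such that, for every $\rho\in\Sop$, the curve $t\mapsto e^{t\cK}\rho$ is $C^1$ in $\Sop$ and solves $\dot\rho=\cK\rho$.
\end{definition}

Channels contract the trace norm. Hence such a semigroup is strongly continuous on the trace class, and
\begin{equation}\label{EQ_taylor}
\|e^{s\cK}\rho-\rho-s\cK\rho\|_1\leq\tfrac12s^2\|\cK^2\rho\|_1,\qquad\rho\in\Sop .
\end{equation}

Call a real polynomial $f$ \emph{elementary} if $\deg f\leq2$ or if $f$ is a polynomial in one real linear form. Then $e^{\ii t\hat f}$ is a smooth group of automorphisms of $\mathcal S$, so $\pm\cK_f$ are regular. Conjugation by this group preserves the polynomial operators. If $\deg f\leq2$, it composes their symbols with the flow of $X_f$.

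The next proposition is a Lyapunov criterion of a classical kind, see \cite{CF}.

\begin{proposition}\label{PRO_wp}
Let $\cK=\cK_f+\sum_l\cD[L_l]$, with polynomial $L_l$, satisfy the inequalities in item 3 of Assumption \ref{ASS_1}. Then $\cK$ is regular, and $C^1$ solutions of $\dot\rho=\cK\rho$ in $\Sop$ are determined by their initial value.
\end{proposition}

\begin{proof}
Let $\pi_M$ project onto the first $M$ eigenvectors of $\Lambda$. On the operators $\rho=\pi_M\rho\pi_M$, define the Galerkin approximation $\cK^{(M)}\rho=\pi_M(\cK\rho)\pi_M$. It has the form $A\rho+\rho A^*+\sum_lB_l\rho B_l^*$, so it generates a completely positive semigroup. For such $\rho\geq0$ and for $k\geq0$, with $c_0=0$,
$$\tr(\Lambda^k\cK^{(M)}\rho)=\tr(\Lambda^k\cK\rho)-\sum_l\tr\big(\Lambda^k(1-\pi_M)L_l\rho L_l^*\big)\leq c_k\tr(\Lambda^k\rho).$$
So this semigroup contracts the trace norm. Moreover, for $\rho_0\geq0$ in $\Sop$, the curves $\rho_M(t)=e^{t\cK^{(M)}}(\pi_M\rho_0\pi_M)$ and their derivatives are bounded in $\Sop$ on bounded time intervals. By Ascoli's theorem a subsequence converges in $\Sop$ to a solution.

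A self-adjoint $\rho\in\Sop$ is dominated by the diagonal matrix with entries $\sum_j|\rho_{ij}|$, which is in $\Sop$. So positive elements span $\Sop$, and solutions exist for all data in $\Sop$.

If $\rho(t)$ is any solution, $\pi_M\rho(t)\pi_M$ solves the Galerkin equation up to an error that tends to zero in trace norm, locally uniformly in $t$. By Duhamel's formula, $\rho(t)=\lim\rho_M(t)$. This gives uniqueness, the semigroup law, contractivity and complete positivity. The trace is preserved because $\tr\cK\rho=0$ on $\Sop$.
\end{proof}

\begin{remark}\label{REM_lyap}
The adjoint of $\cD[L]$ is $Y\mapsto\frac12(L^*[Y,L]+[L^*,Y]L)$, which does not raise the degree if $\deg L\leq1$. For such jump operators, item 3 therefore holds with $\Lambda=\hat h+\sum u_k\hat b_k+c$ and $c$ large. Taking $\Lambda=N+1$ shows that thermal dissipators and $\cD[\hat x_1]$ are regular.

Item 3 also holds, with $\Lambda=N+1$, if $\hat h$ commutes with $N$ and each $L_l$ has degree at most one or is a multiple of $a_j^2$ or $N_j$. Indeed, the last two kinds of jumps give nonpositive contributions.
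\end{remark}

\subsection{A cone of generators}

From now on Assumption \ref{ASS_1} holds. We endow the channels with the topology of pointwise convergence in trace norm. It is metrizable, it can be tested on $\Sop$, and composition is continuous.

Let $\cC_T$ be the set of channels $\Phi$ such that $(\Phi,T)$ is a limit of pairs $(\Upsilon^u_t,t)$. The set of these pairs $(\Phi,T)$ is closed, $\cC_S\,\cC_T\subset\cC_{S+T}$, and $\overline{\cC_0\rho}\subset\cR_{0^+}(\rho)$. Adjusting the total duration by an initial interval with $u=0$, we get
\begin{equation}\label{EQ_pad}
\Phi\,\Upsilon^0_\delta\rho\in\overline{\cR_T(\rho)}\qquad\text{if }0<\delta\leq T\text{ and }\Phi\in\cC_{T-\delta}.
\end{equation}

The following cone adapts the Lie saturate of geometric control \cite{JK}. Its second coordinate records the time spent.

\begin{definition}
$\cW$ is the set of pairs $(\cK,c)$, with $\cK$ a generator and $c\geq0$, such that for every bounded $B\subset\Sop$, as $s\to0^+$,
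$$\inf_{t\geq0,\ \Phi\in\cC_t}\Big(|t-cs|+\sup_{\rho\in B}\|\Phi\rho-\rho-s\cK\rho\|_1\Big)=o(s).$$
We denote by $\fg$ the set of real polynomials $f$ such that $(\cK_f,0)$ and $(-\cK_f,0)$ are in $\cW$.
\end{definition}

\begin{proposition}\label{PRO_cone}
\begin{enumerate}
\item[(a)] $\cW$ is a convex cone, closed under limits. In particular $\fg$ is a vector space.
\item[(b)] If $\cK$ is regular, then $(\cK,c)\in\cW$ if and only if $e^{t\cK}\in\cC_{ct}$ for all $t\geq0$.
\item[(c)] Let $f\in\fg$ be elementary and $\Psi=e^{s\cK_f}$, $s\in\R$. If $(\cK,c)\in\cW$, then $(\Psi^{-1}\cK\Psi,c)\in\cW$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Stability under nonnegative multiples is clear. Replacing $(\cK,c)$ by $(\cK',c')$ changes the infimum by at most $s(|c-c'|+\sup_B\|(\cK-\cK')\rho\|_1)$, which gives closedness. For sums, let $\Phi_1$ approximate $1+s\cK_1$ on $B$. Let $\Phi_2$ approximate $1+s\cK_2$ on the bounded set $\bigcup_{0\le\tau\leq1}(1+\tau\cK_1)B$. Since $\Phi_2$ is a contraction,
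$$\Phi_2\Phi_1=(1+s\cK_2)(1+s\cK_1)+o(s)=1+s(\cK_1+\cK_2)+o(s)$$
uniformly on $B$, and the durations add.

(b) The ``if'' part follows from (\ref{EQ_taylor}). Conversely, fix $t>0$ and finitely many elements of $\Sop$, and let $B$ be the union of their orbits over $[0,t]$. For $s=t/M$, choose $\Phi\in\cC_\tau$ with $\tau=cs+o(s)$ and $\Phi-e^{s\cK}=o(s)$ on $B$. As $M\to\infty$, we have $M\tau\to ct$, and
$$\Phi^M-e^{t\cK}=\sum_{j=0}^{M-1}\Phi^{M-1-j}(\Phi-e^{s\cK})e^{js\cK}$$
tends to zero on the chosen elements. Hence $e^{t\cK}\in\cC_{ct}$.

(c) By (b), $\Psi^{\pm1}\in\cC_0$. Apply the definition to the bounded set $\Psi B$ and replace $\Phi$ by $\Psi^{-1}\Phi\Psi$.
\end{proof}

\begin{proposition}\label{PRO_rec}
Let $q_0,q\in\cQ(E)$, with $q_0$ positive definite. If $(\cK_{q_0},0)$ and $(\cK_q,0)$ are in $\cW$, then $q_0$ and $q$ are in $\fg$.
\end{proposition}

\begin{proof}
The operator $\hat q_0$ has a Hilbert basis of eigenvectors. By recurrence on tori, $e^{-\ii t_k\hat q_0}\to1$ strongly for some $t_k\to+\infty$. Thus $e^{-t\cK_{q_0}}=\lim e^{(t_k-t)\cK_{q_0}}\in\cC_0$ for every $t\ge0$, and $q_0\in\fg$. The same argument applies to $q_0+\varepsilon q$ for small $\varepsilon>0$.
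\end{proof}

\subsection{Translations and dilations of the dissipator}

Suppose that $\deg L_l\leq\nu$ for all $l$, and let $\lambda\to+\infty$. Expanding the definition gives, for $c\in\C$,
\begin{equation}\label{EQ_shift}
\cD[L+c]=\cD[L]-\ii\big[\tfrac{\ii}{2}(\bar cL-cL^*),\cdot\,\big].
\end{equation}
After the translation $z\mapsto z+\lambda\zeta$, the terms of degree $j$ in the symbol of $L_l$ are $O(\lambda^{\nu-j})$. Applying (\ref{EQ_shift}) to the constant term, we find that this translation turns $\cD$ into
\begin{equation}\label{EQ_transl}
\cK_{\ell_\lambda}+O(\lambda^{2\nu-2}),\qquad\text{with a real linear form }\ell_\lambda=O(\lambda^{2\nu-1}).
\end{equation}

Any nonzero linear form $x$ on a symplectic space is part of a system of linear Darboux coordinates. Let $p$ be its conjugate coordinate. To \emph{dilate} $x$ is to apply the map $(x,p)\mapsto(\lambda x,p/\lambda)$, which fixes the other coordinates and belongs to the flow of the form $xp$. Dilating one or several commuting coordinates turns $\cD$ into $O(\lambda^{2\nu})$. Dilations were used to accelerate closed systems in \cite{Arenz,BP1}.

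\section{REACHABLE SETS UNDER THERMAL NOISE}\label{SEC_main}

\subsection{Main results}

\begin{thm}\label{TH_criterion}
Let items 1 and 2 of Assumption \ref{ASS_1} hold, and let $\cD$ be thermal. The following are equivalent.
\begin{enumerate}
\item[(i)] $h$ does not split modulo degree $2$.
\item[(ii)] For every unitary $U$ on $H$, the channel $\rho\mapsto U\rho U^*$ is in $\cC_0$.
\item[(iii)] For every state $\rho$, $\cR_{0^+}(\rho)=\{\sigma:\sigma\prec\rho\}$.
\item[(iv)] Every pure state is in the closure of $\cR_{<\infty}(\Pi_{\phi_0})$.
\end{enumerate}
\end{thm}

For $d=1$, let $(\phi_k)_{k\geq0}$ be the Hermite basis, and $\rho^\downarrow=\sum_{k\geq1}r_k(\rho)\Pi_{\phi_{k-1}}$.

\begin{thm}\label{TH_one}
Let $d=1$, let $h$ be elliptic of degree at least $4$, let $m=1$ with $b_1$ a nonzero real linear form, and let $\cD$ be thermal. Then, for every state $\rho$ and every $T>0$,
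$$\overline{\cR_T(\rho)}=\{\sigma:\sigma\prec e^{T\cD}\rho^\downarrow\}.$$
\end{thm}

\begin{remark}
This set does not depend on $h$. Proposition \ref{PRO_eig} shows that $F_k(e^{T\cD}\rho^\downarrow)$ is the population of the first $k$ levels, which evolves by a linear birth and death process. At zero temperature, $\cD=\gamma\cD[a]$, put $\eta=e^{-\gamma T}$. Then $\sigma\in\overline{\cR_T(\rho)}$ if and only if
$$F_k(\sigma)\leq\sum_{j\geq0}r_{j+1}(\rho)\sum_{i=0}^{\min(j,k-1)}\binom ji\eta^i(1-\eta)^{j-i}\qquad\text{for all }k\ge1 .$$
For instance, the supremum of the fidelity with any given pure target at time $T$ is $\sum_{j\ge0}r_{j+1}(\rho)(1-\eta)^j$.
\end{remark}

\subsection{Unitary channels in time zero}

The constructive part of Theorem \ref{TH_criterion} holds for more general noise. Closed systems correspond to $\nu=0$.

\begin{thm}\label{TH_unitary}
Let Assumption \ref{ASS_1} hold, with $\deg L_l\leq\nu$ for all $l$. Assume that $n>2\nu$ and that $h$ does not split modulo degree $2\nu$. Then $\fg$ contains every real polynomial, $(\cD,1)\in\cW$, and $\cC_0$ contains every unitary channel.
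\end{thm}

\begin{proof}
We use Proposition \ref{PRO_cone} throughout, and $\lambda$ tends to $+\infty$. For every $u$, $(\mathcal L_u,1)\in\cW$. Dividing by $|u|\to\infty$ gives $b_k\in\fg$. Constants are in $\fg$ trivially.

\emph{Step 1: linear forms.} Let $V=\{X_\ell:\ell\in\fg\text{ linear}\}$. The cone $\cW$ is invariant under translations along $V$. For $\zeta\in V$, translate $(\cK_h+\cD,1)$ by $\lambda\zeta$ and divide by $\lambda^{n-1}$. By (\ref{EQ_transl}) and $n>2\nu$, the limit is $(\cK_\ell,0)$ with $\ell=dh_n(\zeta)$. This form is odd in $\zeta$, so it belongs to $\fg$. Thus $X_{h_n}(\zeta)\in V$, and $V=E$ by Assumption \ref{ASS_1}.

\emph{Step 2: quadratic forms.} For $\zeta\in E$, translate $(\cK_h+\cD,1)$ by $\lambda\zeta$. Subtract the linear Hamiltonian terms, as Step 1 allows, and divide by $\lambda^{n-2}$. By (\ref{EQ_transl}), the limit is $(\cK_q,0)$, where $q$ is the Hessian of $h_n$ at $\zeta$. One of these Hessians is positive definite. By Proposition \ref{PRO_rec},
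\begin{equation}\label{EQ_q}
\fq:=\fg\cap\cQ(E)=\{q\in\cQ(E):(\cK_q,0)\in\cW\},
\end{equation}
and this space contains all Hessians of $h_n$. It is invariant under the flows of its elements, so it is a Lie algebra. Proposition \ref{PRO_lie} gives a splitting with $\fq=\bigoplus_{i=1}^r\cQ(E_i)$.

\emph{Step 3: polynomials on one block.} Let $x\neq0$ be a linear form on $E_i$, and complete it to Darboux coordinates of $E_i$. Dilate $x$ in $(\cK_h+\cD,1)$ and divide by $\lambda^n$. The limit is $(c\,\cK_{x^n},0)$, with $c>0$ by ellipticity. So $(\cK_{(x\pm\lambda)^n},0)\in\cW$. Subtract the terms of degree at most two and divide by $\lambda^{n-3}$. Since $n-3$ is odd, the limit gives $x^3$ with both signs. Powers of linear forms span the homogeneous polynomials, so $\fg$ contains all polynomials of degree at most $3$ on $E_i$.

We now raise the degree as in \cite{LB}. Suppose that $\fg$ contains all polynomials of degree at most $k$ on $E_i$, with $k\geq3$. Conjugation by $e^{\ii s\hat p^3}$ shows that the symbol of $(\hat x+3s\hat p^2)^k$ is in $\fg$ for every real $s$. So is its coefficient of $s$, which equals $3kx^{k-1}p^2$ up to terms of lower degree. Hence $x^{k-1}p^2\in\fg$. The flow of $x^2$ gives $x^{k-1}(p+sx)^2\in\fg$, and the coefficient of $s^2$ is $x^{k+1}$. By induction, $\fg$ contains every real polynomial on $E_i$.

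\emph{Step 4: there is one block.} Suppose $r\geq2$, and choose Darboux coordinates on each block. Let $g$ be the sum of the monomials of $h$ that involve at least two blocks. Since $h$ does not split modulo degree $2\nu$, the polynomial $g$ is nonzero and has degree $k>2\nu$. By Step 3, $(\cK_g+\cD,1)\in\cW$.

If $k\geq3$, the scaling of Step 2 applies to this pair, with $k$ in place of $n$. By (\ref{EQ_q}), all Hessians of the top part of $g$ are in $\fq$, hence block diagonal. This is impossible, because each monomial of $g$ involves two blocks.

If $k=2$, then $\nu=0$ and $\cD=0$. Take a monomial $xx'$ of $g$, dilate both coordinates and divide by $\lambda^2$. By (\ref{EQ_q}) we get $xx'\in\fq$, again a contradiction.

So $r=1$ and $\fg$ contains every real polynomial. In particular $h\in\fg$, which gives $(\cD,1)\in\cW$.

\emph{Step 5: unitaries.} Let $\mathcal U$ be the set of unitaries whose channel is in $\cC_0$. It is a semigroup, strongly closed in the unitary group. It contains $e^{\ii P(\hat\ell)}$ for every real linear form $\ell$ and every real polynomial $P$. A continuous function $f:\R\to\R$ is a pointwise limit of polynomials, so $e^{\ii f(\hat\ell)}\in\mathcal U$ by dominated convergence.

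Let $\mathcal A$ be the set of bounded self-adjoint $A$ such that $e^{\ii tA}\in\mathcal U$ for all real $t$. By the Lie product formula it is a real vector space, and it is closed under bounded strong limits. It contains every $\cos\hat\ell$ and $\sin\hat\ell$, hence the self-adjoint part of the span of the Weyl operators $e^{\ii\hat\ell}$. This span is an irreducible $*$-algebra. By Kaplansky's density theorem, $\mathcal A$ contains every bounded self-adjoint operator. Finally, every unitary equals $e^{\ii A}$ for such an operator $A$.
\end{proof}

\subsection{Mixing in time zero}

Dilations also amplify the noise. Once a complete dephasing is available, we conclude with Horn's theorem, following the scheme of \cite{EDKS}.

\begin{proposition}\label{PRO_mix}
Under the hypotheses of Theorem \ref{TH_unitary}, assume that $(\cD_0,c)\in\cW$ for some thermal dissipator $\cD_0$ and some $c\ge0$. If $\sigma\prec\rho$, then $\sigma\in\overline{\cC_0\rho}$.
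\end{proposition}

\begin{proof}
Dilate $x_1$ in $(\cD_0,c)$ and divide by $\lambda^2$. The limit is a positive multiple of $(\cD[\hat x_1],0)$. So $\cC_0$ contains the channels
$$e^{t\cD[\hat x_1]}:\rho\mapsto\int_\R e^{\ii s\hat x_1}\rho\,e^{-\ii s\hat x_1}\,\frac{e^{-s^2/2t}}{\sqrt{2\pi t}}\,ds .$$
Let $(e_j)_{j\geq1}$ be any Hilbert basis, and define $A$ by $Ae_j=je_j$. Choose unitaries $U_k$ such that $U_ke_j$ is supported in $\{|x_1-j|<1/(2k)\}$ for $j\leq k$. Then $U_k^*e^{\ii s\hat x_1}U_k\to e^{\ii sA}$ strongly. By Theorem \ref{TH_unitary} and dominated convergence, $\cC_0$ contains the channel that multiplies the entry $(j,l)$ in this basis by $e^{-t(j-l)^2/2}$. Letting $t\to\infty$, it contains the channel that deletes all off-diagonal entries.

Suppose first that $\rho$ and $\sigma$ have finite rank, and let $(e_j)$ diagonalize $\sigma$. Horn's theorem \cite{Horn} states that a vector majorized by $r\in\R^M$ is the diagonal of a Hermitian matrix with spectrum $r$. So some $U\rho U^*$ has diagonal $\sigma$, and $\sigma\in\cC_0\rho$.

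In general, form $\rho_k$ by transferring all eigenvalues of $\rho$ after the $k$th to the first one. Form $\sigma_k$ by replacing the eigenvalues of $\sigma$ after the $k$th with finitely many numbers in $[0,r_k(\sigma)]$ having the same sum. Then $\sigma_k\prec\rho_k$, $\rho_k\to\rho$ and $\sigma_k\to\sigma$. Since channels are contractions, the result follows.
\end{proof}

\subsection{Some time estimates}

Until the end of Section \ref{SEC_main}, $\cD$ is thermal. Put $\gamma^\pm=\sum_j\gamma_j^\pm$ and $\kappa=\gamma^--\gamma^+>0$. The next proof follows \cite{DTG}.

\begin{proposition}\label{PRO_eig}
For every state $\rho$, every control $u$ and all $t,k$, we have $F_k(\Upsilon^u_t\rho)\leq F_k(\rho)+\kappa t$. If $d=1$, then
$$F_k(\Upsilon^u_t\rho)\leq G_k(t):=\sum_{j=0}^{k-1}\langle\phi_j,(e^{t\cD}\rho^\downarrow)\phi_j\rangle=F_k(e^{t\cD}\rho^\downarrow).$$
\end{proposition}

\begin{proof}
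The maps $F_k$ and $\rho\mapsto\rho^\downarrow$ are $1$-Lipschitz in trace norm. We may therefore assume that $\rho\in\Sop$ has finite rank. Write $\rho(t)=\Upsilon^u_t\rho$, and let $F_k$ and $r_k$ be evaluated along this curve. Then $F_k$ is locally Lipschitz in $t$. We claim that, almost everywhere,
\begin{equation}\label{EQ_kyfan}
\dot F_k\leq k(\gamma^-r_{k+1}-\gamma^+r_k).
\end{equation}

Consider a positive time at which $F_k$ is differentiable and $u$ does not switch. If $r_k=0$, then $F_k=1$ is maximal and both sides vanish. Otherwise let $P$ project onto $k$ leading eigenvectors, which belong to $\mathcal S$, and let $Q=1-P$. We have $F_k(\rho(s))\geq\tr P\rho(s)$ for all $s$, with equality at the given time. Hence $\dot F_k=\tr P\dot\rho$. Since $[P,\rho]=0$, the Hamiltonian does not contribute, and
$$\tr(P\cD[L]\rho)=\tr(L^*PLQ\rho)-\tr(L^*QLP\rho)\leq r_{k+1}\|QL^*P\|_2^2-r_k\|QLP\|_2^2 .$$
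The relation $[a_j,a_j^*]=1$ gives $\|Qa_j^*P\|_2^2=\|Qa_jP\|_2^2+k$. Summing over the jump operators and using $r_{k+1}\leq r_k$, we obtain (\ref{EQ_kyfan}). Its right side is at most $\kappa kr_k\leq\kappa$, which proves the first assertion.

Let $d=1$. With $y_0=0$, the system
$$\dot y_k=k\gamma^-(y_{k+1}-y_k)+k\gamma^+(y_{k-1}-y_k),\qquad k\geq1,$$
is solved by $G_k$ and by $ke^{\kappa t}$. By (\ref{EQ_kyfan}), $F_k$ is a subsolution, and so is $w_k=F_k-G_k-\varepsilon ke^{\kappa t}$ for $\varepsilon>0$. We have $w_k(0)\leq0$ for all $k$, and $w_k\leq0$ at all times when $k\geq1/\varepsilon$. The finite sum $w=\sum_k\max(w_k,0)$ thus satisfies $w(0)=0$ and $\dot w\leq C_\varepsilon w$ almost everywhere. So $w=0$, and $\varepsilon\to0$ gives $F_k\leq G_k$.

The Hamiltonian played no role, so the same bound holds for the curve $e^{t\cD}\rho^\downarrow$. For that curve the reverse bound is the variational inequality $F_k\geq\tr P\rho$ used above.
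\end{proof}

\subsection{An obstruction to entanglement}

Assume here that $h$ splits modulo degree $2$. After a metaplectic transformation, $H=H'\otimes H''$, where polynomials on $E'$ act on $H'$ and those on $E''$ act on $H''$. Call a polynomial operator \emph{local} if it is a sum of operators of these two kinds. All operators of degree one are local. The Hamiltonian of (\ref{EQ_main}) is local up to a fixed finite sum of products $y'y''$, with $y'$ and $y''$ symmetric of degree one on $H'$ and $H''$ respectively.

For a unit vector $\psi$, let $\mu'$ and $\mu''$ be the two partial traces of $\Pi_\psi$, and put $J(\psi)=\tr(\mu'^2)$. The function $J$ is continuous, and equals $1$ exactly on product vectors. We show that changing $J$ costs purity.

For self-adjoint $\rho\in\Sop$ one has $2\tr(\rho\,\cD[L]\rho)=\tr([L,L^*]\rho^2)-\|[L,\rho]\|_2^2$. Hence, along solutions in $\Sop$,
\begin{equation}\label{EQ_purity}
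\frac{d}{dt}\tr\rho^2=\kappa\tr\rho^2-\cE(\rho),\qquad \cE(\rho):=\sum_j(\gamma_j^-+\gamma_j^+)\|[a_j,\rho]\|_2^2 .
\end{equation}

Let $\rho\in\Sop$ be a state with $r=r_1(\rho)\geq3/4$, and let $\psi\in\mathcal S$ be its leading unit eigenvector. On $\psi^\perp$ we have $r-\rho\geq2r-1\geq1/2$. For an operator $y$ of degree one, put $\tilde y=y-\langle\psi,y\psi\rangle$. Then $\tilde y\psi\perp\psi$ and $[y,\rho]\psi=(r-\rho)\tilde y\psi$. Taking $y=a_j$ and $y=a_j^*$ bounds from below the two off-diagonal blocks of $[a_j,\rho]$ in $H=\C\psi\oplus\psi^\perp$. This gives
\begin{equation}\label{EQ_var}
\|[a_j,\rho]\|_2^2\geq(2r-1)^2\big(\|\tilde a_j\psi\|^2+\|\tilde a_j^*\psi\|^2\big)=(2r-1)^2\big(1+2\|\tilde a_j\psi\|^2\big).
\end{equation}

\begin{proposition}\label{PRO_J}
Let $\cD$ be thermal and let $h$ split modulo degree $2$. There is a constant $C$, independent of the control, with the following property. If a curve of states $\rho(t)\in\Sop$ solves (\ref{EQ_main}) and $r_1(\rho(t))\geq3/4$ on an interval, then its leading eigenvector satisfies there, outside the switching times,
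$$\Big|\frac d{dt}J(\psi(t))\Big|\leq C\,\cE(\rho(t)).$$
\end{proposition}

\begin{proof}
The eigenvalue $r$ is simple and isolated. We can therefore choose $\psi$ piecewise $C^1$ with $\dot\psi\perp\psi$, and then $(r-\rho)\dot\psi=(\dot\rho-\dot r)\psi$. Let
$$\xi=(\mu'\otimes1)\psi=(1\otimes\mu'')\psi\in\mathcal S .$$
Then $\|\xi\|\le1$, $\langle\psi,\xi\rangle=J$ and $\dot J=4\operatorname{Re}\langle\xi,\dot\psi\rangle$. Define $\eta\perp\psi$ by $(r-\rho)\eta=\xi-J\psi$. We have $\|\eta\|\leq2$, and $\eta\in\mathcal S$ because $\rho$ maps $H$ into $\mathcal S$. It follows that
\begin{equation}\label{EQ_Jdot}
\dot J=4\operatorname{Re}\langle\eta,\dot\rho\,\psi\rangle .
\end{equation}

Put $e=\cE(\rho)^{1/2}$. We claim that, for each fixed operator $y$ of degree one,
\begin{equation}\label{EQ_four}
\|[y,\rho]\|+\|\tilde y\psi\|+\|\tilde y\xi\|+\|\tilde y\eta\|\leq C_y\,e .
\end{equation}
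The first two terms are bounded by the definition of $\cE$ and by (\ref{EQ_var}). If $y$ acts on $H''$, it commutes with $\mu'\otimes1$, so $\|\tilde y\xi\|\leq\|\tilde y\psi\|$. The same holds on $H'$, and the third bound follows by linearity. For the fourth, use
$$(r-\rho)\tilde y\eta=\tilde y(\xi-J\psi)+[y,\rho]\eta,\qquad|\langle\psi,\tilde y\eta\rangle|\leq2\|\tilde y^*\psi\| .$$

A Hamiltonian term $-\ii[Y,\rho]$ contributes $4\operatorname{Im}\langle\xi,Y\psi\rangle$ to (\ref{EQ_Jdot}). If $Y$ acts on $H'$, then $\langle\xi,Y\psi\rangle=\tr(\mu'Y\mu')$ is real, and likewise on $H''$. So local terms, including the controls, contribute nothing. A product $y'y''$ differs from $\tilde y'\tilde y''$ by a local term. Its contribution is thus at most $4\|\tilde y'\xi\|\|\tilde y''\psi\|\leq Ce^2$.

By (\ref{EQ_shift}), each $\cD[L_l]$ differs from $\cD[\tilde L_l]$ by a local Hamiltonian term. With $L=\tilde L_l$,
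$$\langle\eta,(\cD[L]\rho)\psi\rangle=\langle L^*\eta,\rho L^*\psi\rangle-\tfrac12\big\langle(r+\rho)L\eta+[L,\rho]\eta,\,L\psi\big\rangle .$$
By (\ref{EQ_four}), this is also bounded by $Ce^2$.
\end{proof}

Damping can restore purity over long times, so one more argument is needed. It only uses the end of the trajectory.

\begin{proposition}\label{PRO_nogo}
Let $\cD$ be thermal and let $h$ split modulo degree $2$. If $\Pi_\varphi$ is in the closure of $\cR_{<\infty}(\Pi_{\phi_0})$, then $J(\varphi)=J(\phi_0)$.
\end{proposition}

\begin{proof}
For small $\delta>0$, choose a solution starting at $\Pi_{\phi_0}$ and a time $T$ such that $\|\rho(T)-\Pi_\varphi\|_1\leq\delta^2$. Then $\tr\rho(T)^2\geq1-2\delta^2$. On the interval $I=[\max(0,T-\delta),T]$, (\ref{EQ_purity}) gives
$$r_1(\rho(t))\geq\tr\rho(t)^2\geq1-\kappa\delta-2\delta^2,\qquad\int_I\cE(\rho(t))\,dt\leq\kappa\delta+2\delta^2 .$$
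By Proposition \ref{PRO_J}, $J(\psi(t))=J(\varphi)+o(1)$ uniformly on $I$ as $\delta\to0$. It remains to find $t\in I$ with $J(\psi(t))=J(\phi_0)+o(1)$.

If $T\leq\delta$, take $t=0$. Otherwise there is $t\in I$ with $\cE(\rho(t))\leq\kappa+2\delta$. Since $\gamma^-+\gamma^+\geq\kappa$, (\ref{EQ_var}) then gives $\sum_j\|\tilde a_j\psi(t)\|^2=O(\delta)$. The operator $\sum_j\tilde a_j^*\tilde a_j$ equals $WNW^*$ for some Weyl operator $W$, and $N\geq1-\Pi_{\phi_0}$. So $\psi(t)$ is within $O(\sqrt\delta)$ of $W\phi_0$, up to a phase. As $W$ is a tensor product of unitaries, $J(W\phi_0)=J(\phi_0)$.
\end{proof}

\subsection{Proof of Theorems \ref{TH_criterion} and \ref{TH_one}}

By Remarks \ref{REM_rank} and \ref{REM_lyap}, Assumption \ref{ASS_1} holds in both theorems.

\begin{proof}[Proof of Theorem \ref{TH_criterion}]
Assume (i). Theorem \ref{TH_unitary}, with $\nu=1$, gives (ii) and $(\cD,1)\in\cW$. Proposition \ref{PRO_mix} then gives the inclusion $\supset$ in (iii), and Proposition \ref{PRO_eig} gives the inclusion $\subset$. Each of (ii) and (iii) implies (iv). If (i) fails, then (iv) fails by Proposition \ref{PRO_nogo}, because $J$ is not constant.
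\end{proof}

\begin{proof}[Proof of Theorem \ref{TH_one}]
The inclusion $\subset$ follows from Proposition \ref{PRO_eig} and the continuity of the $F_k$.

Conversely, $h$ does not split since $d=1$. By Theorem \ref{TH_unitary} and Proposition \ref{PRO_cone}(b), $e^{t\cD}\in\cC_t$ for all $t\ge0$. Let $\sigma\prec e^{T\cD}\rho^\downarrow$ and $\varepsilon>0$. Since $\rho^\downarrow\prec\rho$, Proposition \ref{PRO_mix} provides $\Psi_1,\Psi_2\in\cC_0$ such that
$$\|\Psi_1\rho-\rho^\downarrow\|_1<\varepsilon,\qquad\|\Psi_2e^{T\cD}\rho^\downarrow-\sigma\|_1<\varepsilon .$$
By (\ref{EQ_pad}), $\Psi_2e^{(T-\delta)\cD}\Psi_1\Upsilon^0_\delta\rho\in\overline{\cR_T(\rho)}$ for $0<\delta\le T$. As $\delta\to0$, this state tends to $\Psi_2e^{T\cD}\Psi_1\rho$, which is within $2\varepsilon$ of $\sigma$.
\end{proof}

\section{EXAMPLES}\label{SEC_examples}

\subsection{A network in which decoherence cannot be neglected}

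Let $d\geq2$, let $\Gamma$ be a connected graph on $\{1,\dots,d\}$, and take $b_j=x_j$ for all $j$. Consider the Bose--Hubbard Hamiltonian
$$\hat h=\sum_j\chi_jN_j^2+\sum_{\{j,k\}\in\Gamma}g_{jk}(a_j^*a_k+a_k^*a_j),\qquad\chi_j>0,\quad g_{jk}\in\R\setminus\{0\}.$$

The polynomial $h$ does not split modulo degree $0$. Indeed, both summands of such a splitting would be invariant under $X_q$ for every Hessian $q$ of $h_4$. These Hessians span the quadratic forms of each coordinate plane. So both summands would be sums of coordinate planes, and some edge of $\Gamma$ would join them. By Theorem \ref{TH_unitary} with $\nu=0$, the closed system reaches every unitary channel approximately in time zero. Its temporal diameter on pure states is zero.

However, $h$ splits modulo degree $2$ along every bipartition of the modes. Add any thermal noise, however weak. By Proposition \ref{PRO_nogo}, \emph{every pure state that can be approached from the vacuum, in any time, is a product state}. Zero temporal diameter therefore does not by itself justify neglecting decoherence.

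Now add cross-Kerr terms $\chi_{jk}N_jN_k$ on the edges of $\Gamma$, with $\chi_{jk}>0$ arbitrarily small. The span of the Hessians of $h_4$ then contains every product of a coordinate of mode $j$ with a coordinate of an adjacent mode $k$. These products generate the Lie algebra $\cQ(E)$, so $h$ no longer splits modulo degree $2$. By Theorem \ref{TH_criterion}, every unitary channel is in $\cC_0$, however strong the thermal noise.

\subsection{An open system with zero temporal diameter}

\begin{thm}\label{TH_zero}
Let Assumption \ref{ASS_1} hold with $\cD=\sum_{j=1}^d\beta_j\cD[a_j^2]+\cD_1$, where all $\beta_j>0$ and $\cD_1$ is thermal or zero. Assume that $n\geq6$ and that $h$ does not split modulo degree $4$. Then $\cR_T(\rho)$ is dense in the set of all states, for every state $\rho$ and every $T>0$.
\end{thm}

By Remarks \ref{REM_rank} and \ref{REM_lyap}, this applies to the single-input equation for one mode
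$$\frac{d\rho}{dt}=-\ii[N^3+u(t)\hat x,\rho]+\beta\,\cD[a^2]\rho+\cD_1\rho,\qquad\beta>0 .$$

\begin{proof}
Theorem \ref{TH_unitary} applies with $\nu=2$. Translate $(\cD,1)$ so that each $a_j$ becomes $a_j+\lambda$. By (\ref{EQ_shift}), the generator becomes
$$\sum_j\beta_j\cD[2\lambda a_j+a_j^2]+\cD_1$$
plus a polynomial Hamiltonian term, which we may subtract. Dividing by $4\lambda^2$ gives in the limit $(\cD_0,0)\in\cW$, where $\cD_0=\sum_j\beta_j\cD[a_j]$ is thermal.

So $e^{t\cD_0}\in\cC_0$ for every $t$. For states in $\Sop$, $\tr(Ne^{t\cD_0}\rho)$ decays exponentially. By density, $e^{t\cD_0}$ converges to the channel that sends every state to $\Pi_{\phi_0}$, and this channel is in $\cC_0$. Every state is majorized by $\Pi_{\phi_0}$. By Proposition \ref{PRO_mix}, $\cC_0\rho'$ is then dense for every state $\rho'$. We conclude by (\ref{EQ_pad}) with $\delta=T$.
\end{proof}

\subsection{A borderline case}

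The hypothesis $n>2\nu$ of Theorem \ref{TH_unitary} cannot be weakened to $n\geq2\nu$. In the following example $n=4$ and $\nu=2$. Let $\Pi^\alpha$, $\alpha\in\C$, be the coherent state, defined by $a\Pi^\alpha=\alpha\Pi^\alpha$.

\begin{proposition}
Let $d=m=1$, $\hat h=N^2$, $b_1=x$ and $\cD=\gamma\cD[N]$ with $\gamma>0$. For every finite $T$, all pure states in the closure of $\cR_{<T}(\Pi_{\phi_0})$ are coherent.
\end{proposition}

\begin{proof}
Along a solution starting at the vacuum, put $e=\|[N,\rho]\|_2$ and $M=\max_\alpha\tr(\Pi^\alpha\rho)$. Then $\frac d{dt}\tr\rho^2=-\gamma e^2$. The function $M$ is locally Lipschitz, and $\dot M=\tr(\Pi^\alpha\dot\rho)$ almost everywhere, where $\alpha$ is a maximizer.

The flows of $\hat x$ and $N$ permute the coherent states. Hence $\tr(\Pi^\alpha[\hat x,\rho])=\tr(\Pi^\alpha[N,\rho])=0$ at a maximizer. With $\tilde N=N-|\alpha|^2$ we have $\|\tilde N\Pi^\alpha\|_2=|\alpha|$, and
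$$[N^2,\rho]=2|\alpha|^2[N,\rho]+\tilde N[N,\rho]+[N,\rho]\tilde N,\qquad\cD[N]\rho=-\tfrac12[\tilde N,[N,\rho]].$$
Therefore $|\dot M|\leq(2+\gamma)|\alpha|e$.

Suppose $M\geq3/4$ and $|\alpha|\geq2$. Put $\theta=4/|\alpha|$ and $\alpha'=e^{\ii\theta}\alpha$. Then $|\alpha'-\alpha|\geq3$, so $\|\Pi^\alpha+\Pi^{\alpha'}\|\leq1+e^{-9/2}<5/4$ and $\tr(\Pi^{\alpha'}\rho)\leq1/2$. A rotation by $\theta$ changes $\tr(\Pi^\alpha\rho)$ by at most $\theta e$. Thus $\theta e\geq1/4$, that is, $|\alpha|\leq16e$.

It follows that $|\dot M|\leq C(e+e^2)$ as long as $M\geq3/4$. If $\|\rho(t)-\Pi_\varphi\|_1\leq\varepsilon$ for some $t<T$, then $\gamma\int_0^te^2\leq2\varepsilon$. For small $\varepsilon$, a continuity argument starting from $M(0)=1$ gives $M(t)\geq1-C'(\sqrt{T\varepsilon}+\varepsilon)$. Letting $\varepsilon\to0$ yields $\max_\alpha\tr(\Pi^\alpha\Pi_\varphi)=1$, so $\Pi_\varphi$ is coherent.
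\end{proof}

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

For elliptic polynomial oscillators whose linear forces satisfy the rank condition, fast control overcomes thermal decoherence exactly when the anharmonic terms connect all the modes. The criterion does not depend on the damping rates or on the temperature. For one mode, the closure of the reachable set is known at every positive time, and it depends only on the bath and on the spectrum of the initial state.

\subsection{Future Works}

The closure of $\cR_T(\rho)$ for $T>0$ remains to be found for two or more thermally damped modes. For nonlinear jump operators, we have only a sufficient condition and one borderline counterexample. Finally, the proofs give no estimate of the control amplitudes. Such estimates are needed to decide when these controls stay within the range of validity of a given physical model.

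\end{document}
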